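\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\T}{\mathcal T}
\newcommand{\el}{\varepsilon^{\lambda}}
\newcommand{\ew}{\varepsilon^{\omega}}

\title{Estimation of separable effects in continuous time\\ when all hazard models may be wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable effects split the effect of a treatment on an event of interest into a part that operates through a competing event and a part that does not. The one-step estimator of Martinussen and Stensrud is consistent in three scenarios, each of which needs a correct model for at least one cause specific hazard. We construct an estimator that needs none. Each type of event is given a working model for its hazard and one for its weight. The estimator is root-$n$ consistent and asymptotically normal if, for each type and at almost every time, one of the two is correct. Which one is correct need not be known, and may change with the type and with time. The jackknife gives valid standard errors in all these cases, and the efficiency bound is attained when all models are correct. Covariates may change in continuous time, and no Markov assumption is made. Built on Cox and logistic regressions, a single version of the estimator covers the three earlier scenarios and a fourth, in which both hazards depend arbitrarily on the covariates. For baseline covariates we prove a matching minimax lower bound. It shows that our robustness condition is also necessary for uniformly consistent estimation.
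\end{abstract}

\section{Introduction}
A treatment can change the risk of an event by acting on that event, or by acting on a competing event that would have prevented it. The separable direct and indirect effects of Stensrud et al.\ (2022) distinguish these mechanisms. They are contrasts of cumulative incidences under hypothetical treatments, in which the hazard of the event of interest is taken from one arm and the hazard of the competing event may be taken from the other.

Martinussen and Stensrud (2020) derived the efficient influence function of these effects in continuous time. Their one-step estimator uses working models for (i) the hazard of the event of interest, (ii) the hazard of the competing event, (iii) the propensity score and (iv) the censoring hazard. Their robustness result is that it is consistent if the correct models include
\begin{equation}\label{old}
\text{(i) and (ii),}\qquad\text{or (i), (iii) and (iv),}\qquad\text{or (ii), (iii) and (iv).}
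\end{equation}
They also point out that its variance depends on how the working models are fitted, and suggest the bootstrap.

To see what \eqref{old} leaves out, think of a cancer trial with complete follow-up. The risks of cancer death and of cardiovascular death both depend on age, stage and comorbidity in ways that no simple model captures. The drug, however, changes each hazard by an amount that depends simply on these covariates. Although (iii) and (iv) hold by design and the treatment effects are easy to describe, \eqref{old} gives no guarantee. Nor does it give one if a hazard model fits well except during the first months of treatment.

Later work has extended the one-step approach to illness-death models (Breum et al., 2024; Deng et al., 2023), to multi-state models with history dependent hazards (Deng et al., 2026a) and to competing events with a mediator (Deng et al., 2026b). To our knowledge, the robustness results in this line of work all keep some hazard model correct throughout follow-up.

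Here we remove that requirement. We estimate the counterfactual distribution of those at risk by a recursion that runs forward through the event times. Its asymptotic bias is bounded by a time integral of products of two approximation errors, one for a hazard and one for a weight, \emph{for the same type of event at the same time}. We give an asymptotically linear expansion that holds whether or not any model is correct, and we show that the bias bound is minimax optimal.

The closest ideas come from discrete time. Luedtke et al.\ (2017) and Rotnitzky et al.\ (2017) allow the correct model to differ between visits, by regressing augmented outcomes backwards in time. Qiu et al.\ (2025) do so for continuous event times and finitely many visits. Their weights are made of treatment and censoring probabilities, which can be fitted directly, whereas the weights for separable effects involve the event hazards. We learn the weights forwards, as in Chernozhukov et al.\ (2022) and Rutgers and Singh (2026). We do so by calibration (Deville and S\"arndal, 1992), which Chan et al.\ (2016) used for mediation. A plain forward recursion inherits the errors of all earlier weights. Our estimator avoids this by calibrating to an augmented estimate of the counterfactual distribution.

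Section \ref{sec:data} describes the data, the estimand and the working models. Section \ref{sec:est} defines the estimator and gives its robustness. Section \ref{sec:large} treats inference, efficiency and Cox working models. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{Data structure and notation}\label{sec:data}
We observe independent copies $O_1,\dots,O_n$ of $O\sim P$ over a period $[0,\tau]$. An observation consists of baseline covariates $W\in\mathbb R^d$, a binary treatment $A$, an exit time $\tilde T$, and the events seen up to $\tilde T$. Events have types $1,\dots,J$, and an individual has no two at the same time. Type 1 is the event of interest and type 2 the competing event. Follow-up ends at either of these or at censoring. Types $3,\dots,J$ are changes in time-varying covariates, and may recur.

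The history $H(s)$ consists of $W$ and the list of times and types of events strictly before $s$. We write $h\oplus(s,j)$ for the history $h$ with one more event appended. The setting of Martinussen and Stensrud is $J=2$, where $H(s)=W$.

For a signed measure $\nu$, we write $\nu[f]=\int f\,d\nu$, we let $f\nu$ be the measure with density $f$ with respect to $\nu$, and $\|\nu\|$ is the total variation norm. The empirical distribution is $P_n$.

\subsection{Definition of separable effects}
The treatment has two components, $A_Y$ and $A_D$. Type 1 is governed by $A_Y$, type 2 by $A_D$, and each remaining type by one of the two. Fix values $(a_Y,a_D)$, and let $a_j$ be the value of the component that governs type $j$. Put $Y_j(s)=I(A=a_j,\tilde T\ge s)$. Let $N_j(s)$ be $I(A=a_j)$ times the number of observed type $j$ events in $[0,s]$. The at-risk measure $y_j(s)$ and the hazard $\lambda_j(s,h)$ of type $j$ in arm $a_j$ are defined by
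\begin{equation}\label{haz}
y_j(s)[f]=P[Y_j(s)f\{H(s)\}],\qquad
P\Big[\int f\{s,H(s)\}\,dN_j(s)\Big]=\int y_j(s)[\lambda_jf]\,ds
\end{equation}
for bounded measurable $f$. We suppress the time argument of functions inside brackets.

Let $Q$ be the law of an uncensored process with $W\sim P_W$ and hazards $\lambda_1,\dots,\lambda_J$. Let $q(s)$ be its sub-distribution of histories among those at risk at time $s$. For $j\ge3$ let $S_{j,s}$ map a measure to its image under $h\mapsto h\oplus(s,j)$, and put $S_{1,s}=S_{2,s}=0$. Then $q$ and the cumulative incidence of type 1 under $Q$ satisfy
\begin{equation}\label{forward}
q(t)=P_W+\sum_j\int_0^t(S_{j,s}-I)\{\lambda_jq(s)\}\,ds,\qquad
\theta(t)=P_1(t,a_Y,a_D)=\int_0^tq(s)[\lambda_1]\,ds.
\end{equation}
The separable direct effect is $P_1(t,1,a_D)-P_1(t,0,a_D)$, and the separable indirect effect is $P_1(t,a_Y,1)-P_1(t,a_Y,0)$. We study one term $\theta(t)$ and obtain the effects by subtraction.

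\subsection{Identifiability conditions}
Display \eqref{forward} is a continuous time g-formula. Its causal reading rests on exchangeability, consistency, independent censoring and the dismissible component conditions. The last of these say that each hazard depends on treatment only through its own component; see Martinussen and Stensrud (2020), and Stensrud et al.\ (2021) for time-varying covariates. Our results concern the observed data functional \eqref{forward}. They use the following boundedness and positivity condition, where $L\ge1$ is a constant.

\begin{condition}\label{c1}
$J$, $\tau$, the number of events per individual and the hazards $\lambda_j$ are at most $L$. For all $j$ and $s$, $q(s)=\omega_j(s,\cdot)\,y_j(s)$ with $0\le\omega_j\le L$.
\end{condition}

We call $\omega_j$ the \emph{weight} of type $j$. Suppose $J=2$, and let $k=3-j$ be the other cause. With the propensity score $\pi$ and the cumulative cause specific and censoring hazards $\Lambda_1,\Lambda_2,\Lambda_C$,
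\begin{equation}\label{weight}
\log\{\pi(a_j|w)\,\omega_j(s,w)\}=\Lambda_C(s|a_j,w)+\Lambda_k(s|a_j,w)-\Lambda_k(s|a_k,w).
\end{equation}
The event hazards enter \eqref{weight} only through a treatment contrast. Thus the weights can be simple when the hazards are not.

\subsection{Working models}
For each type we choose feature vectors $x_j(s,h)$ and $z_j(s,h)$ and an offset $v_j(s,h)$. We also choose a link $g$. The hazard model and the weight model at time $s$ consist of the functions
\[
x_j(s,\cdot)^T\beta\qquad\text{and}\qquad w_j(s,\cdot\,;\gamma)=v_j(s,\cdot)\,g\{z_j(s,\cdot)^T\gamma\},
\]
where the coefficients may vary freely with $j$ and $s$. The features and offsets are fixed. They may come from any fit to an independent sample, on which we then condition.

\begin{condition}\label{c2}
The features and offsets are measurable. The features have dimension and norm at most $L$, and $1/L\le v_j\le L$. The link $g:\mathbb R\to\mathbb R$ has four continuous derivatives bounded by $L$, with $g'\ge1/L$ and $|g(0)|\le L$. For all $j$ and $s$, the Gram matrices $y_j(s)[x_jx_j^T]$ and $y_j(s)[z_jz_j^T]$ have eigenvalues at least $1/L$.
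\end{condition}

Linear weights use $g(u)=u$. Log-linear weights use a link that equals $\exp$ on a large interval. The approximation errors at time $s$ are
\[
\el_j(s)=\inf_\beta\|\lambda_j-x_j^T\beta\|_{L^2\{y_j(s)\}},\qquad
\ew_j(s)=\inf_\gamma\|\omega_j-w_j(\gamma)\|_{L^2\{y_j(s)\}}.
\]
A model is \emph{correct at $s$} if its error is zero. Throughout, $C$ denotes a constant that depends only on $L$ and may change from line to line.

\section{The efficient influence function and estimation of the separable effects}\label{sec:est}
Fix $t$. Let $V(s,h)$ be the probability of a type 1 event by time $t$ for a process with hazards $\lambda_1,\dots,\lambda_J$ that starts at time $s$ from history $h$. Put $D_1=1-V$, $D_2=-V$, and $D_j(s,h)=V\{s,h\oplus(s,j)\}-V(s,h)$ for $j\ge3$. The nonparametric efficient influence function of $\theta(t)$ is
\begin{equation}\label{eif}
\psi_t(O)=V(0,W)-\theta(t)+\sum_j\int_0^t(\omega_jD_j)\{s,H(s)\}\,\big[dN_j(s)-Y_j(s)\lambda_j\{s,H(s)\}\,ds\big].
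\end{equation}
This is due to Martinussen and Stensrud (2020) for $J=2$, and to Deng et al.\ (2026a) for multi-state models.\footnote{For $J=2$, \eqref{eif} agrees with the first expression in Section 3 of Martinussen and Stensrud (2020). The martingale form that follows it in the 2020 preprint moves a survival ratio outside a time integral, and differs when treatment affects the competing hazard. We verify \eqref{eif} directly in Appendix \ref{app:eff}.}
The one-step estimator substitutes fitted hazards into both $V$ and $\omega_j$, so that an error in one hazard also spoils the weights of other types. We proceed differently.

The estimator maintains a signed measure $\hat m(s)$, which estimates $q(s)$ just before time $s$. It starts at the empirical distribution of $W$, and $\hat\theta$ starts at zero. Let $\hat y_j(s)$ be the empirical version of $y_j(s)$. Go through the jumps of the processes $N_j$ in time order. At a type $j$ jump at time $s$, for an individual with history $h_0$, do the following.
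\begin{enumerate}
\item Calibrate the risk set to the current estimate. That is, take $\hat w_j=w_j(s,\cdot\,;\hat\gamma)$, where
\begin{equation}\label{cal}
\hat y_j(s)[z_jw_j(\hat\gamma)]=\hat m(s)[z_j].
\end{equation}
\item With $\delta_{h_0}$ a unit mass at $h_0$, form the signed measure
\begin{equation}\label{flow}
\begin{split}
\Phi_j(s,h_0)&=\hat w_j(h_0)\,\delta_{h_0}+\kappa_j(\cdot,h_0)\{\hat m(s)-\hat w_j\hat y_j(s)\},\\
\kappa_j(h,h_0)&=x_j(s,h)^T\big(\hat y_j(s)[x_jx_j^T]\big)^{-1}x_j(s,h_0).
\end{split}
\end{equation}
\item Add $n^{-1}(S_{j,s}-I)\Phi_j(s,h_0)$ to $\hat m$. If $j=1$, add the total mass of $n^{-1}\Phi_1(s,h_0)$ to $\hat\theta$.
\end{enumerate}
A jump is skipped if one of its two empirical Gram matrices is singular. Otherwise \eqref{cal} is the first order condition of a strongly convex problem, and has a unique solution.

The function $n^{-1}\kappa_j(\cdot,h_0)$ is the least squares hazard increment of Aalen (1989). So \eqref{flow} counts the observed event with its weight, and applies the fitted hazard only to the part of $\hat m$ that the weighted risk set fails to reproduce. When $J=2$, the algorithm updates one number for each individual. With constant features and offsets it reduces to the Aalen--Johansen formula, with each hazard estimated in its own arm.

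\subsection{Robustness}
Define
\begin{equation}\label{b}
b_t=\int_0^t\el_1(s)\,\ew_1(s)\,ds+\sum_{j\ge2}\int_0^t(t-s)\,\el_j(s)\,\ew_j(s)\,ds.
\end{equation}

\begin{theorem}\label{t1}
Under Conditions \ref{c1} and \ref{c2}, $\hat\theta(t)$ has a nonrandom limit in probability $\theta^*(t)$, and
\[
|\theta^*(t)-\theta(t)|\le Cb_t,\qquad E\min\{1,|\hat\theta(t)-\theta(t)|\}\le C(n^{-1/2}+b_t).
\]
In particular, $\hat\theta(t)$ is root-$n$ consistent, uniformly over all such laws with the following property:
\begin{equation}\label{R}
\text{for each $j$ and almost every $s\le t$, the hazard model or the weight model of type $j$ is correct at $s$.}
\end{equation}
\end{theorem}

Property \eqref{R} allows $2^J$ choices at each time, and any measurable way of switching between them. In one of these choices every hazard model is wrong. The estimator does not need to know which choice applies.

\section{Large sample properties}\label{sec:large}
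\subsection{Properties under arbitrary misspecification}
Let $\hat\theta_{-i}$ be the estimator computed without individual $i$, and define the jackknife quantities
\[
\hat\phi_{t,i}=n\{\hat\theta(t)-\hat\theta_{-i}(t)\},\qquad \hat\sigma_t^2=n^{-1}\sum_i\hat\phi_{t,i}^2.
\]
The next result does not assume that any working model is correct.

\begin{theorem}\label{t2}
Under Conditions \ref{c1} and \ref{c2} there are functions $\phi_t$, with $P[\phi_t]=0$ and $|\phi_t|\le C$, such that the following hold for $n\ge2$.
\begin{enumerate}
\item[(a)] The remainder $R_n(t)=\hat\theta(t)-\theta^*(t)-P_n[\phi_t]$ satisfies
\[
E\min\{1,|R_n(t)|\}\le Cn^{-1},\qquad E\min\Big\{1,\sup_{t\le\tau}|R_n(t)|\Big\}\le Cn^{-2/3}.
\]
The process $n^{1/2}(\hat\theta-\theta^*)$ converges weakly in $\ell^\infty[0,\tau]$ to a centred Gaussian process.
\item[(b)] $E\min\big[1,\,n^{-1}\sum_i\{\hat\phi_{t,i}-\phi_t(O_i)\}^2\big]\le Cn^{-1}$.
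\item[(c)] $P[|\phi_t-\psi_t|]\le C\varepsilon$, where $\varepsilon^2=\sum_j\int_0^t\{\el_j(s)^2+\ew_j(s)^2\}\,ds$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor1}
Consider any sequence of laws and working models that satisfy Conditions \ref{c1} and \ref{c2} with a fixed $L$. Suppose that $n^{1/2}b_t\to0$, as is the case under \eqref{R}, and that $P[\phi_t^2]$ stays bounded away from zero. Then
\[
n^{1/2}\{\hat\theta(t)-\theta(t)\}/\hat\sigma_t\to N(0,1)\quad\text{in distribution.}
\]
If also $\varepsilon\to0$, then $\hat\theta(t)-\theta(t)=P_n[\psi_t]+o_p(n^{-1/2})$, so the estimator is efficient. The same holds for the separable direct and indirect effects, if the conditions on $b_t$ and $\varepsilon$ hold for both terms and $\phi_t$, $\psi_t$ and $\hat\phi_{t,i}$ are replaced by differences.
\end{corollary}

Since the sequence of laws is arbitrary, Wald intervals have asymptotically correct coverage uniformly over the patterns in \eqref{R}, subject to the lower bound on the variance.

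\subsection{Properties under Cox and logistic working models}
We now show that one estimator covers all of \eqref{old} and more. Let $J=2$. Assume that $W$ and the cause specific and censoring hazards are bounded, and that $\pi$ is bounded away from 0 and 1. Take Cox models with main effects of $A$ and $W$ for (i), (ii) and (iv), and call their coefficients for $W$ respectively $\beta_1$, $\beta_2$ and $\beta_C$. Take a logistic model with main effects of $W$ for (iii). Let $\xi$ collect $\beta_1,\beta_2,\beta_C$ and the logistic coefficients.

Fit these models on a pilot subsample of size $n_0$, where $n_0/n\to0$ and $n_0/n^{1/2}\to\infty$. We assume that $\hat\xi=\xi^*+O_p(n_0^{-1/2})$ for some $\xi^*$ that has the true coefficients for each correct model. This is the usual behaviour of such fits; see Lin and Wei (1989) for misspecified Cox models. Evaluate at $\hat\xi$ the list
\begin{equation}\label{list}
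\underbrace{1,\ w,\ e^{\beta_1^Tw},\ e^{\beta_2^Tw},\ e^{\beta_C^Tw}}_{\text{first block}},\quad
we^{\beta_1^Tw},\ we^{\beta_2^Tw},\ we^{\beta_C^Tw},\ \pi(1|w;\xi),\ w\pi(1|w;\xi).
\end{equation}
To remove collinearity, go through its scalar entries in order. Keep an entry if its mean squared residual in the pilot sample, after regression on those already kept, exceeds $n_0^{-1/4}$. Let $x_j=z_j$ be the vector of kept entries, and let $v_j=1/\pi(a_j|w;\hat\xi)$. Let $g=\exp$ on $[-K,K]$, with $K>\sup|\log\{\pi(a_j|w;\xi^*)\omega_j(s,w)\}|$. Compute $\hat\theta$ and its jackknife from the remaining observations.

\begin{corollary}\label{cor2}
Let $\mathcal U$ be the span of the first block of \eqref{list} at $\xi^*$. Suppose that, for $j=1,2$ and almost every $s\le t$,
\begin{equation}\label{U}
\lambda_j(s,\cdot)\in\mathcal U\qquad\text{or}\qquad\log\{\pi(a_j|\cdot\,;\xi^*)\,\omega_j(s,\cdot)\}\in\mathcal U.
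\end{equation}
Then $b_t=O_p(1/n_0)$, and the normal limit in Corollary \ref{cor1} holds provided that the variance of the influence function is bounded away from zero in probability. Condition \eqref{U} holds for all $(a_Y,a_D)$
\begin{enumerate}
\item[(a)] in each of the three scenarios in \eqref{old};
\item[(b)] if (iii) and (iv) are correct and the differences $\lambda_j(s|1,w)-\lambda_j(s|0,w)$, $j=1,2$, are affine in $w$, with coefficients that may vary with time.
\end{enumerate}
If (i)--(iv) are all correct, the estimator is efficient.
\end{corollary}

In (b), both hazards in the control arm are arbitrary bounded measurable functions of $(s,w)$. This is the situation of the trial in the Introduction. Models that restrict only a hazard difference were studied by Dukes et al.\ (2019), with the difference itself as the target.

\section{The limits of robustness}\label{sec:lower}
Could another estimator do with less than \eqref{R}, or have a smaller error than \eqref{b}? We answer this for $J=2$, $a_Y\ne a_D$ and $t>0$.

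Fix any working models that satisfy the boundedness and link requirements of Condition \ref{c2} and contain the constant functions at every time. Suppose that, under some nonatomic law for $W$, the second moment matrices of the features are positive definite uniformly in time. Let $L$ be sufficiently large, given $\tau$ and these models.

Let $\alpha_j:[0,\tau]\to[0,1]$ be measurable. Let $\rho_j:[0,\tau]\to[0,1]$ be 1-Lipschitz, with $\rho_j(0)=0$. The restrictions on $\rho_j$ reflect \eqref{weight}: with bounded hazards the weights are Lipschitz in time, and in a randomized trial they start from a constant. Let $\mathcal P(\alpha,\rho)$ be the set of laws that satisfy Conditions \ref{c1} and \ref{c2}, with $\el_j\le\alpha_j$ and $\ew_j\le\rho_j$ almost everywhere.

\begin{theorem}\label{t3}
Up to positive factors that depend only on $L$ and $t$,
\[
\inf_{\tilde\theta}\ \sup_{P\in\mathcal P(\alpha,\rho)}E_P|\tilde\theta-\theta(t)|\ \asymp\ n^{-1/2}+\int_0^t\{\alpha_1(s)\rho_1(s)+(t-s)\alpha_2(s)\rho_2(s)\}\,ds,
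\]
where the infimum is over all estimators. This order is attained by $\hat\theta(t)$, truncated to $[0,1]$, for all $(\alpha,\rho)$ at once. The lower bound holds already among randomized trials with $\pi=1/2$ and no censoring before $\tau$.
\end{theorem}

\begin{corollary}\label{cor3}
Let $B_1,B_2$ be Borel subsets and $F_1,F_2$ closed subsets of $[0,\tau]$. Consider the laws satisfying Conditions \ref{c1} and \ref{c2} for which, for $j=1,2$, the hazard model of type $j$ is correct almost everywhere on $B_j$ and its weight model is correct almost everywhere on $F_j$. A uniformly consistent estimator of $\theta(t)$ over these laws exists if and only if $[0,t]\setminus(B_j\cup F_j)$ is a null set for $j=1,2$. When one exists, $\hat\theta(t)$ is uniformly root-$n$ consistent.
\end{corollary}

The laws used to prove impossibility have the same cumulative incidences $P_1(t,a,a)$. The impossibility therefore extends to the separable direct and indirect effects.

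\section{Concluding remarks}\label{sec:end}
Separable effects can be estimated at the root-$n$ rate, with valid standard errors, without a correct model for any hazard. For each type of event and each time, it is enough to describe either how often the event occurs or how the counterfactual population differs from the observed risk set. In the setting of Section \ref{sec:lower}, one of the two is also needed.

Some limitations remain. The working models have bounded dimension at each time, so we do not address inference with one inconsistent and one slowly converging learner, as in Benkeser et al.\ (2017). Condition \ref{c2} excludes features such as the indicator of a state that is empty at time zero. The estimated curve need not be monotone. With time-varying covariates the support of $\hat m$ can grow quickly. If the working models use only $W$ and a finite state that is updated at events, masses can be merged, which leaves one for each individual and state. We have not studied the estimator numerically.

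\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aalen, O. O. (1989). A linear regression model for the analysis of life times. \emph{Statistics in Medicine} 8.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104.
\item Breum, M. S., Munch, A., Gerds, T. A. and Martinussen, T. (2024). Estimation of separable direct and indirect effects in a continuous-time illness-death model. \emph{Lifetime Data Analysis} 30.
\item Chan, K. C. G., Imai, K., Yam, S. C. P. and Zhang, Z. (2016). Efficient nonparametric estimation of causal mediation effects. arXiv:1601.03501.
\item Chernozhukov, V., Newey, W., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.
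\item Deng, Y. et al.\ (2023). Separable pathway effects of semi-competing risks using multi-state models. arXiv:2306.15947.
\item Deng, Y., Wei, H., Zeng, D., Song, R. and Zhou, X.-H. (2026a). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.
\item Deng, Y., Gilbert, P., Fong, Y. and Zhang, B. (2026b). Causal mediation analysis for a time-to-event endpoint in the presence of competing events. arXiv:2611.13327.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87.
\item Dukes, O., Martinussen, T., Tchetgen Tchetgen, E. J. and Vansteelandt, S. (2019). On doubly robust estimation of the hazard difference. \emph{Biometrics} 75.
\item Jourdain, B. and Tse, A. (2021). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. \emph{Electronic Journal of Probability} 26.
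\item Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. \emph{Journal of the American Statistical Association} 84.
\item Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.
\item Martinussen, T. and Stensrud, M. J. (2020). Estimation of separable direct and indirect effects in continuous time. arXiv:2008.13126. Published in \emph{Biometrics} 79 (2023).
\item Qiu, H., Carone, M., Luedtke, A. and Gilbert, P. B. (2025). Sequentially doubly robust estimation of conditional survival probability with time-varying covariates. arXiv:2510.10372.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.
\item Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.
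\item Rutgers, W. and Singh, R. (2026). Generated outcomes as generated regressors: equivalences in recursive causal estimation. arXiv:2606.29009.
\item Stensrud, M. J., Hern\'an, M. A., Tchetgen Tchetgen, E. J., Robins, J. M., Didelez, V. and Young, J. G. (2021). A generalized theory of separable effects in competing event settings. \emph{Lifetime Data Analysis} 27.
\item Stensrud, M. J., Young, J. G., Didelez, V., Robins, J. M. and Hern\'an, M. A. (2022). Separable effects for causal inference in the presence of competing events. \emph{Journal of the American Statistical Association} 117.
\end{list}}

\appendix
\section{Appendix}
We first write the estimator, outside an event of exponentially small probability, as a smooth functional of $P_n$. We then study the value of this functional at $P$, and its fluctuations.

\subsection{The estimator as a smooth functional}
Choose smooth, compactly supported functions $\Psi$ and $\chi$ of a symmetric matrix $G$, with $0\le\chi\le1$, that have the following properties when $G$ has norm at most $2L^2$. If its smallest eigenvalue is at least $1/(2L)$, then $\Psi(G)=G^{-1}$ and $\chi(G)=0$. If its smallest eigenvalue is at most $1/(4L)$, then $\chi(G)=1$.

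Let $\mathbb B$ be the Banach space of measurable signed kernels $m$ from $[0,\tau]$ to the space of histories, with norm $\sup_s\|m(s)\|$. For a finite signed measure $\mu$ on the sample space, define $y_j^\mu$ as in \eqref{haz} with $\mu$ in place of $P$. For $m\in\mathbb B$ consider the equation
\begin{equation}\label{cal2}
y_j^\mu(s)[z_jw_j(\gamma)]+\chi\big(y_j^\mu(s)[z_jz_j^T]\big)\,\gamma=m(s)[z_j].
\end{equation}
Its Jacobian in $\gamma$ is the symmetric matrix $y_j^\mu(s)[v_jg'(z_j^T\gamma)z_jz_j^T]+\chi I$. For a probability measure $\mu$ this is at least $(4L^3)^{-1}I$. It is Lipschitz in $\mu$, uniformly in $(s,\gamma)$. Hence it is at least $(8L^3)^{-1}I$ on the open convex set $\mathcal N$ of signed measures at distance less than $r$ from the probability measures, for some $r=r(L)\in(0,1]$.

For $\mu\in\mathcal N$, the left side of \eqref{cal2} is thus the gradient of a strongly convex function. There is a unique solution $\gamma_j(s)$. It is measurable in $s$, $C$-Lipschitz in $m(s)$, and bounded by $C\{1+\|m(s)\|\}$. Define $\Phi_j^{\mu,m}$ by \eqref{flow}, using $y_j^\mu$, $m$ and $w_j\{\gamma_j(s)\}$, and with $\Psi$ in place of the matrix inverse. The recursion becomes
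\begin{equation}\label{fix}
m=\mathcal K(\mu,m),\qquad
\mathcal K(\mu,m)(t)=\mu_W+\sum_j\mu\Big[\int_{[0,t)}(S_{j,s}-I)\Phi_j^{\mu,m}\{s,H(s)\}\,dN_j(s)\Big],
\end{equation}
where integrals of measures are taken setwise. Given a solution, let $\zeta_\mu(O)$ be the total mass of $\Phi_1^{\mu,m}\{s,H(s)\}$ at the jump of $N_1$, and zero if there is no jump. Put
\begin{equation}\label{T}
\T_t(\mu)=\mu[N_1(t)\zeta_\mu].
\end{equation}

\begin{lemma}\label{l1}
For $\mu\in\mathcal N$, \eqref{fix} has a unique solution in $\mathbb B$. The maps $\mu\mapsto\zeta_\mu$, in supremum norm, and $\T_t$ are three times continuously Fr\'echet differentiable on $\mathcal N$. They and these derivatives are bounded by $C$. Moreover,
\begin{equation}\label{rep}
D\T_t(\mu)(\nu)=\int D\T_t(\mu)(\delta_o)\,\nu(do),
\end{equation}
and the same representation holds in each argument of $D^2\T_t(\mu)$.
\end{lemma}

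\begin{proof}
The measure $\eta(ds)=\sum_j|\mu|[dN_j(s)]$ has mass at most $2L$. By the bounds on $\gamma_j$, we have $\|\mathcal K(\mu,0)\|\le C$ and
\begin{equation}\label{volt}
\|\mathcal K(\mu,m)(t)-\mathcal K(\mu,m')(t)\|\le C\int_{[0,t)}\|m(s)-m'(s)\|\,\eta(ds).
\end{equation}
By symmetry, $\eta^{\otimes k}(s_1<\dots<s_k)\le(2L)^k/k!$, also when $\eta$ has atoms. So the $k$th iterate of $\mathcal K(\mu,\cdot)$ has Lipschitz constant at most $C^k/k!$. Picard iteration gives a unique solution, of norm at most $C$.

Both sides of \eqref{cal2}, viewed as bounded measurable functions of $s$, are built from $(\mu,m,\gamma)$ by bounded multilinear maps and by pointwise application of $g$ and $\chi$. The derivatives of $g$ and $\chi$ of orders one to four are bounded. Hence both sides are three times continuously differentiable in supremum norm, with derivatives bounded on bounded sets. The Jacobian in $\gamma$ has a uniformly bounded inverse. By the implicit function theorem, $(\mu,m)\mapsto\gamma_j$ has the same smoothness. So does $\mathcal K$, which further involves only $\Psi$, $g$ and bounded multilinear maps.

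The operator $\partial_m\mathcal K$ inherits \eqref{volt}. Therefore $(I-\partial_m\mathcal K)^{-1}=\sum_k(\partial_m\mathcal K)^k$ has norm at most $C$. A second use of the implicit function theorem shows that the solution of \eqref{fix} is three times continuously differentiable in $\mu$, with
\[
Dm=(I-\partial_m\mathcal K)^{-1}\partial_\mu\mathcal K.
\]
Differentiating this identity twice more bounds the higher derivatives. The claims for $\zeta_\mu$ and $\T_t$ follow by composition.

Finally, these formulas obtain a derivative in direction $\nu$ from integrals of bounded measurable functions against $\nu$. They then multiply by bounded measurable functions, integrate against bounded kernels, and sum uniformly convergent series. Each operation preserves joint measurability and, by Fubini's theorem, commutes with integration over $o$. This gives \eqref{rep} and its analogue for $D^2\T_t$.
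\end{proof}

Let $P_{n,-i}$ be the empirical distribution without individual $i$. Let $\mathcal E_n$ be the event that all Gram matrices used by the algorithm, in the full sample and in the $n$ reduced samples, have eigenvalues at least $1/(2L)$. Each such matrix is evaluated at an event time of some individual. Given that individual's data, the time is fixed, and the contributions of the others are independent and bounded, with mean at least $L^{-1}I$. Hoeffding's inequality for the entries, and a union bound over at most $Ln$ events and $n+1$ samples, give
\begin{equation}\label{good}
\Pr(\mathcal E_n^c)\le Cn^2e^{-n/C}.
\end{equation}
On $\mathcal E_n$, equation \eqref{fix} is the algorithm of Section \ref{sec:est}. Thus $\hat\theta(t)=\T_t(P_n)$ and $\hat\theta_{-i}(t)=\T_t(P_{n,-i})$ on $\mathcal E_n$, for all $t$ and $i$. We define
\[
\theta^*(t)=\T_t(P),\qquad\phi_t(o)=D\T_t(P)(\delta_o-P).
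\]
By Lemma \ref{l1}, $|\phi_t|\le C$ and $P[\phi_t]=0$.

\subsection{Robustness properties}
\begin{lemma}\label{l2}
$|\T_t(P)-\theta(t)|\le Cb_t$. This remains true, for the same functional $\T_t$, if the eigenvalue bound in Condition \ref{c2} is relaxed to $1/(2L)$ and the bounds on $\lambda_j$ and $\omega_j$ to a constant depending on $L$.
\end{lemma}

\begin{proof}
At $\mu=P$, $\Psi$ is the inverse and $\chi=0$. Let $m$ solve \eqref{fix}, let $w_j$ be the corresponding weights, and put $e=m-q$. Let $\lambda_j^*=x_j^T(y_j[x_jx_j^T])^{-1}y_j[x_j\lambda_j]$ and $r_j=\lambda_j-\lambda_j^*$. Then $|r_j|\le C$ everywhere, and $r_j$ has norm $\el_j(s)$ in $L^2\{y_j(s)\}$.

By \eqref{haz}, the expected type $j$ flow per unit time is
\begin{equation}\label{key}
\int\Phi_j^{P,m}(s,h_0)\,\lambda_j(s,h_0)\,y_j(s,dh_0)
=\lambda_jw_jy_j+\lambda_j^*(m-w_jy_j)=\lambda_jq+\Delta_j,
\end{equation}
where, since $q=\omega_jy_j$,
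\[
\Delta_j=\lambda_j^*e-r_j(\omega_j-w_j)y_j.
\]
For any $\gamma$, the calibration equation gives
\[
y_j[z_j\{w_j-w_j(\gamma)\}]=e[z_j]+y_j[z_j\{\omega_j-w_j(\gamma)\}].
\]
The lower bound on the Jacobian now yields $|\gamma_j(s)-\gamma|\le C\{\|e(s)\|+\|\omega_j-w_j(\gamma)\|_{L^2(y_j)}\}$. The weights are Lipschitz in $\gamma$, so taking the infimum over $\gamma$ gives
\[
\|\omega_j-w_j\|_{L^2(y_j)}\le C\{\|e(s)\|+\ew_j(s)\}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{delta}
\|\Delta_j(s)\|\le C\{\|e(s)\|+\el_j(s)\ew_j(s)\}.
\end{equation}
Subtracting \eqref{forward} from \eqref{fix} and using \eqref{key}, we get $e(t)=\sum_j\int_0^t(S_{j,s}-I)\Delta_j(s)\,ds$. The operator $S_{j,s}-I$ has norm at most 2. Gronwall's inequality and \eqref{delta} therefore give
\[
\|e(t)\|\le C\sum_j\int_0^t\el_j(s)\ew_j(s)\,ds.
\]
Finally, $\T_t(P)-\theta(t)=\int_0^t\Delta_1(s)[1]\,ds$. Apply \eqref{delta} and the last bound, and change the order of integration. This produces the factor $t-s$, which for $j=1$ we bound by $\tau$.
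\end{proof}

\subsection{Large sample properties}
We interpolate between $P$ and $P_n$ one observation at a time, a device taken from Jourdain and Tse (2021).

\begin{proof}[Proof of Theorem \ref{t2}(a) and (b)]
Put $\mu_k=n^{-1}\sum_{i\le k}\delta_{O_i}+(1-k/n)P$. These are probability measures, and $\mu_k-\mu_{k-1}=(\delta_{O_k}-P)/n$. Let $F$ be any functional on $\mathcal N$ that satisfies \eqref{rep} and has two derivatives bounded by $C$. Taylor's theorem gives
\begin{equation}\label{tel}
F(\mu_k)-F(P)=n^{-1}\sum_{i\le k}DF(\mu_{i-1})(\delta_{O_i}-P)+O(n^{-1}),
\end{equation}
with a deterministic bound on the last term. By \eqref{rep}, the summands are bounded martingale differences. Hence
\begin{equation}\label{L2}
E\{F(\mu_k)-F(P)\}^2\le C/n,\qquad k\le n.
\end{equation}
By Lemma \ref{l1} this applies, uniformly in $o$, to $F(\mu)=D\T_t(\mu)(\delta_o-P)$ and to $F(\mu)=D\T_t(\mu)(\delta_o-\mu)$.

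Now use \eqref{tel} with $F=\T_t$:
\[
\bar R_n(t):=\T_t(P_n)-\T_t(P)-P_n[\phi_t]=n^{-1}\sum_{i\le n}\{D\T_t(\mu_{i-1})-D\T_t(P)\}(\delta_{O_i}-P)+O(n^{-1}).
\]
The summands are again martingale differences. Since $O_i$ is independent of $\mu_{i-1}$, \eqref{L2} shows that each has second moment at most $C/n$. Thus $E\bar R_n(t)^2\le C/n^2$. Together with \eqref{good}, this proves the first bound in (a).

For the second bound, differentiate \eqref{T}:
\[
\phi_t(o)=(\delta_o-P)[N_1(t)\zeta_P]+P[N_1(t)\,D\zeta_P(\delta_o-P)].
\]
Divide $[0,\tau]$ into $M=\lceil n^{2/3}\rceil$ equal intervals. Let $X_l$ be the number of jumps of $N_1$ in the sample in interval $l$. It is binomial, with success probability at most $C/M$. By \eqref{T} and the last display, $\bar R_n$ oscillates by at most $C(X_l/n+1/M)$ on interval $l$. Jensen's inequality gives
\[
E\max_lX_l\le\log\sum_lEe^{X_l}\le\log M+Cn/M.
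\]
The expected maximum of $|\bar R_n|$ over the grid points is at most $CM^{1/2}/n$. It follows that $E\sup_t|\bar R_n(t)|\le Cn^{-2/3}$, and \eqref{good} transfers this to $R_n$.

For any $M$, the same division covers $\{\phi_t:t\le\tau\}$ by $M$ brackets of $L^2(P)$ size $CM^{-1/2}$. The class is therefore Donsker, which gives the weak convergence.

For (b), note that $P_n=P_{n,-i}+(\delta_{O_i}-P_{n,-i})/n$. Hence
\[
n\{\T_t(P_n)-\T_t(P_{n,-i})\}=D\T_t(P_{n,-i})(\delta_{O_i}-P_{n,-i})+O(n^{-1}).
\]
Condition on $O_i$, and apply \eqref{L2} with sample size $n-1$ to the second choice of $F$ above. The right side differs from $\phi_t(O_i)$ by at most $C/n$ in mean square. Average over $i$ and use \eqref{good}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Combine Lemma \ref{l2}, Theorem \ref{t2}(a) and $E|P_n[\phi_t]|\le Cn^{-1/2}$. Under \eqref{R}, $b_t=0$.
\end{proof}

\subsection{Efficient influence function calculations}\label{app:eff}
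\begin{proof}[Proof of Theorem \ref{t2}(c)]
Let $P_u=(1+uf)P$, where $|f|\le1$, $P[f]=0$ and $0<u\le1/2$. A subscript $u$ marks quantities computed under $P_u$, and all $O$-terms have constants depending only on $L$.

Passing from $P$ to $P_u$ multiplies $P_W$ and both measures in \eqref{haz} by densities with values in $[1-u,1+u]$. So we may take $\lambda_{j,u}=\{1+O(u)\}\lambda_j$ everywhere. With respect to $P_W$ and Lebesgue measure on the event times, the density of $q(s)$ at a history is the product of the hazards of its events, multiplied by $\exp(-\int_0^s\sum_j\lambda_j)$ along the history. By Condition \ref{c1}, $q(s)$ charges only histories with at most $L$ events. Hence $q_u=\{1+O(u)\}q$ and $\omega_{j,u}=\omega_j+O(u)$ pointwise.

It follows that $\el_{j,u}\le C(\el_j+u)$ and $\ew_{j,u}\le C(\ew_j+u)$. The Gram matrices under $P_u$ have eigenvalues at least $1/(2L)$. Lemma \ref{l2} therefore gives
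\begin{equation}\label{biasu}
|\T_t(P_u)-\theta_u(t)|+|\T_t(P)-\theta(t)|\le C(\varepsilon+u)^2.
\end{equation}
The function $V$ solves $\partial_sV+\sum_j\lambda_jD_j=0$, with $V(t,\cdot)=0$. Dynkin's formula under $Q_u$ gives
\[
\theta_u(t)=P_u[V(0,W)]+\sum_j\int_0^tq_u(s)[D_j(\lambda_{j,u}-\lambda_j)]\,ds.
\]
Taking the mean of \eqref{eif} under $P_u$ and subtracting,
\[
\theta_u(t)-\theta(t)-uP[\psi_tf]=\sum_j\int_0^t\{q_u(s)-\omega_jy_{j,u}(s)\}[D_j(\lambda_{j,u}-\lambda_j)]\,ds=O(u^2).
\]
Bounded scores are dense among the mean zero functions in $L^2(P)$, so this verifies that \eqref{eif} is the efficient influence function.

By Lemma \ref{l1}, $\T_t(P_u)-\T_t(P)=uP[\phi_tf]+O(u^2)$. Comparing the two expansions with \eqref{biasu},
\[
|P[(\phi_t-\psi_t)f]|\le C(\varepsilon+u)^2/u.
\]
Take $u=\min(\varepsilon,1/2)$, or let $u\downarrow0$ if $\varepsilon=0$. As $\varepsilon\le C$, the bound becomes $C\varepsilon$. Finally, take $f$ to be half the centred sign of $\phi_t-\psi_t$.
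\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Theorems \ref{t1} and \ref{t2}(a) give $\hat\theta(t)-\theta(t)=P_n[\phi_t]+o_p(n^{-1/2})$. The functions $\phi_t$ are uniformly bounded, so Lindeberg's theorem applies, and Theorem \ref{t2}(b) gives $\hat\sigma_t^2-P[\phi_t^2]\to0$ in probability. Since $\psi_t$ is also bounded by $C$, part (c) gives $P[(\phi_t-\psi_t)^2]\le C\varepsilon$. Each step is preserved by taking differences.
\end{proof}

\subsection{Cox and logistic working models}
\begin{proof}[Proof of Corollary \ref{cor2}]
Each $y_j(s)$ has a density with respect to $P_W$ that is bounded above and away from zero, uniformly in $s$. So Condition \ref{c1} holds.

The pilot second moment matrix of \eqref{list} at $\hat\xi$ is within $O_p(n_0^{-1/2})$ of its population value at $\xi^*$. By induction along the list, with probability tending to one, an entry is kept exactly when at $\xi^*$ it lies outside the span of the earlier entries in $L^2(P_W)$. Call this nonrandom subvector $u(\cdot\,;\xi)$, and call its part from the first block $u^0(\cdot\,;\xi)$. The Gram matrix of $u(\cdot\,;\xi^*)$ is nonsingular. Thus Condition \ref{c2} holds, for a fixed $L$, with probability tending to one.

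The entries of $u^0(\cdot\,;\xi^*)$ are a basis of $\mathcal U$. The first derivatives in $\xi$ of $u^0$ and of $\log\pi(a|\cdot\,;\xi)$ are linear combinations of the entries of \eqref{list}. At $\xi^*$ they are therefore linear combinations of the entries of $u(\cdot\,;\xi^*)$. Put $\delta=|\hat\xi-\xi^*|$. For $c$ in a bounded set, Taylor's theorem gives a vector $c'$ of norm $O(\delta)$ such that, $P_W$-almost everywhere,
\begin{align*}
c^Tu^0(\cdot\,;\xi^*)&=c^Tu^0(\cdot\,;\hat\xi)+c'^Tu(\cdot\,;\xi^*)+O(\delta^2)\\
&=c^Tu^0(\cdot\,;\hat\xi)+c'^Tu(\cdot\,;\hat\xi)+O(\delta^2).
\end{align*}
In the same way, $\log\pi(a|\cdot\,;\hat\xi)-\log\pi(a|\cdot\,;\xi^*)$ is within $O(\delta^2)$ of the span of $u(\cdot\,;\hat\xi)$.

The functions in \eqref{U} are uniformly bounded, so when they lie in $\mathcal U$ their coefficients are bounded. The first alternative in \eqref{U} thus gives $\el_j(s)=O(\delta^2)$. Under the second, $\log(\omega_j/v_j)=z_j^T\gamma+O(\delta^2)$ for some $\gamma$. For small $\delta$ we then have $|z_j^T\gamma|<K$, so that $\ew_j(s)=O(\delta^2)$. These bounds are uniform in $s$, and both errors are always bounded. Hence $b_t=O_p(1/n_0)=o_p(n^{-1/2})$. Apply Corollary \ref{cor1} conditionally on the pilot sample.

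It remains to check the cases. A correct Cox model for cause $j$ gives the first alternative for $j$. By \eqref{weight}, the second alternative holds for $j$ if (iii) and (iv) are correct and the other cause has either a correct Cox model or an affine hazard difference. This proves (a) and (b). If all four models are correct, both alternatives hold and $\varepsilon=O_p(1/n_0)$. Setting aside the pilot sample costs no efficiency, because $n_0/n\to0$.
\end{proof}

\subsection{The lower bound}
We hide a binary frailty in the fine structure of $W$. This kind of mixture argument goes back to Robins and Ritov (1997); see Balakrishnan et al.\ (2023) for its use with prescribed nuisance errors. Our construction confines the dependence on the frailty to the hazard and the weight of one cause, at prescribed times.

\begin{proof}[Proof of Theorem \ref{t3}]
The upper bound is Theorem \ref{t1}. For the lower bound, give $W$ the nonatomic law in Section \ref{sec:lower}, take $\pi=1/2$, and allow no censoring before $\tau$. All hazards below lie in $[3/4,5/4]$, so Conditions \ref{c1} and \ref{c2} hold for large $L$. If the hazards do not depend on $W$, neither do the weights, and the law belongs to $\mathcal P(\alpha,\rho)$.

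For hazards $\ell_1,\ell_2$ that depend on time only, let
\[
\Gamma(\ell_1,\ell_2)=\int_0^tG(s)\ell_1(s)\,ds,\qquad G(s)=\exp\Big\{-\int_0^s(\ell_1+\ell_2)\Big\}.
\]
The derivatives of $\Gamma$ with respect to $\ell_1(s)$ and $\ell_2(s)$ are $G(s)\{1-V(s)\}$ and $-G(s)V(s)$, where $V(s)=G(s)^{-1}\int_s^tG\ell_1$. For hazards in $[3/4,5/4]$ and $s\le t$,
\begin{equation}\label{der}
G(s)\{1-V(s)\}\ge c,\qquad G(s)V(s)\ge c(t-s).
\end{equation}
Here and below $c>0$ depends only on $L$ and $t$.

\emph{The term $n^{-1/2}$.} Compare the law with all hazards equal to 1 with the law in which $\lambda_1(\cdot|a_1)$ is changed to $1+n^{-1/2}/4$. The Kullback--Leibler divergence between the samples is bounded. By \eqref{der}, the values of $\theta(t)$ differ by at least $cn^{-1/2}$. Le Cam's two-point bound gives a risk of at least $cn^{-1/2}$.

\emph{The product terms.} Fix a cause $j$, let $k=3-j$, and put $\bar\alpha(s)=\int_0^s\alpha_j$. Let $U=U(W)$ take the values $\pm1/4$ with equal probability. Define $P_U$ by
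\begin{gather*}
\lambda_j(s|a,W)=1+U\alpha_j(s),\qquad a=0,1,\\
\lambda_k(s|a_k,W)=1,\qquad\lambda_k(s|a_j,W)=1+U\rho_j'(s).
\end{gather*}
By \eqref{weight}, $\omega_j=2e^{U\rho_j(s)}$ and $\omega_k=2$. Both models of type $k$ are therefore correct. Approximation by constants gives $\el_j\le\alpha_j$ and $\ew_j\le2(e^{\rho_j/4}-1)\le\rho_j$. Hence $P_U\in\mathcal P(\alpha,\rho)$.

Let $\bar P$ be the law under which $W$ is independent of the rest of the data, and each of the two has the same distribution as under $P_U$. Its hazards do not depend on $W$, so $\bar P\in\mathcal P(\alpha,\rho)$. It does not depend on the choice of the function $U$.

We compare the values of $\theta(t)$. In the counterfactual process defined by $P_U$, the probability of being at risk given $U$ is $\exp\{-2s-U\bar\alpha(s)\}$. Averaging over $U$, the value of $\theta(t)$ is $\Gamma$ evaluated at $\ell_k=1$ and
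\[
\ell_j=1-\tfrac14\alpha_j\tanh(\bar\alpha/4).
\]
In the observed arm $a_j$, the probability of being at risk given $U$ is $\exp[-2s-U\{\bar\alpha(s)+\rho_j(s)\}]$. So under $\bar P$ the value of $\theta(t)$ is $\Gamma$ evaluated at $\ell_k=1$ and
\[
\bar\ell_j=1-\tfrac14\alpha_j\tanh\{(\bar\alpha+\rho_j)/4\}.
\]
We have $\ell_j-\bar\ell_j\ge c\,\alpha_j\rho_j$. Integrate \eqref{der} along the segment from $\bar\ell_j$ to $\ell_j$. The absolute difference $d_j$ between the two values of $\theta(t)$ satisfies
\[
d_1\ge c\int_0^t\alpha_1\rho_1\,ds,\qquad d_2\ge c\int_0^t(t-s)\alpha_2\rho_2\,ds.
\]

Now divide the range of $W$ into $M$ cells of equal probability, and each cell into two halves of equal probability. In each cell, independently, choose at random the half on which $U=1/4$. Given $W_1,\dots,W_n$ in distinct cells, the values $U(W_i)$ are independent and symmetric. The rest of the sample then has the same conditional law under the mixture of the $P_U^n$ as under $\bar P^n$. The probability that two of the $W_i$ share a cell is at most $n^2/M$.

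Consequently, for any estimator, its risk at $\bar P$ and its average risk over the $P_U$ add up to at least $d_j(1-n^2/M)$. Letting $M\to\infty$, the minimax risk is at least $d_j/2$. The largest of our three lower bounds is at least their average, which proves the theorem.
\end{proof}

Since treatment is randomized, $P_1(t,a,a)$ is determined by the law of the data other than $W$. It is therefore the same under $P_U$ and $\bar P$, as claimed at the end of Section \ref{sec:lower}.

\begin{proof}[Proof of Corollary \ref{cor3}]
If both sets are null, then \eqref{R} holds and Theorem \ref{t1} applies. Otherwise, let $\alpha_j$ be the indicator of the complement of $B_j$, and let $\rho_j(s)=\min[1,\operatorname{dist}(s,F_j\cup\{0\})]$. The class in the corollary contains $\mathcal P(\alpha,\rho)$. As $F_j$ is closed, $\alpha_j\rho_j>0$ on $(0,t)\setminus(B_j\cup F_j)$, which has positive measure for some $j$. By Theorem \ref{t3}, the minimax risk is bounded away from zero. A uniformly consistent estimator, truncated to $[0,1]$, would have maximal risk tending to zero, so none exists.
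\end{proof}

\end{document}
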